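# On Canonically Correlated Autoencoders: Trade-off and Tractability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the deep canonically correlated autoencoder (DCCAE) objective of Wang, Arora, Livescu and Bilmes, which combines canonical correlation with $\lambda$ times the reconstruction errors of two views. With linear decoders, each ingredient alone is an eigenvalue problem. We ask how much reconstruction can be added before the combination stops being tractable. Suppose the retained canonical correlations exceed the others by at least $\Delta$, and the covariances of the views have spectral norms at most $s_x\ge s_y$. The answer is exactly
$$\lambda^*=\frac{\Delta}{\sqrt{4s_x^2+s_y^2}}.$$
Below $\lambda^*$ there is a single local optimum and a semidefinite relaxation is exact, for every feature dimensionality. At every larger $\lambda$ the same class of data contains instances with non-global local optima, and computing the optimal value is NP-hard.

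## 1 Introduction

When paired views of the data are available for training, features can be learned without labels, either by reconstructing the inputs or by correlating the views. The first approach leads to autoencoders. The second leads to canonical correlation analysis (CCA) and its deep extension (Andrew et al., 2013). Wang et al. (2016) compared the two families and obtained their best results from a weighted sum, DCCAE. On their image and speech tasks, validation favored a small weight $\lambda$ on reconstruction.

Both ingredients are well understood in the linear case. An autoencoder computes principal components and has no non-global local minima (Baldi and Hornik, 1989), while CCA is a singular value decomposition. The two decompositions generally select different subspaces, and their compromise need not be an eigenvalue problem. Perturbation theory suggests that sufficiently small $\lambda$ is harmless, but does not say where this regime ends or what follows it.

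We determine both. Theorem 1 gives a benign landscape and an exact convex relaxation below $\lambda^*$. It covers linear encoders, linear layers on fixed nonlinear features, and unrestricted encoders of a population. Theorem 2 shows that, for every $(\Delta,s_x,s_y)$, non-global local optima and NP-hardness both begin immediately above $\lambda^*$. In the worst case, therefore, no polynomial-time algorithm works for a larger range of $\lambda$ than the relaxation, unless P = NP.

Decoders are linear throughout, as in one of the configurations Wang et al. tried for word embeddings. Our landscape statements concern the learned features, not the hidden weights of a particular network.

## 2 Canonically correlated autoencoders with linear decoders

In this section we reduce the objective to a problem about two subspaces and state the results.

**Notation.** The views $\mathbf x,\mathbf y$ are centered random vectors with covariances $\Sigma_x,\Sigma_y$. A training set is identified with its empirical distribution. The $L$ coordinates of the encoders $\mathbf f,\mathbf g$ range over closed linear spaces $\mathcal F,\mathcal G$ of centered square-integrable functions of $\mathbf x$ and $\mathbf y$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator (or vector), Frobenius and trace norms.

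### 2.1 The objective

Without ridge terms or weight decay, DCCAE minimizes
$$-\operatorname{corr}(\mathbf f,\mathbf g)+\lambda\,\mathbb E\big[\|\mathbf x-\mathbf p(\mathbf f)\|^2+\|\mathbf y-\mathbf q(\mathbf g)\|^2\big].\tag{1}$$
Here $\operatorname{corr}$ is the sum of the $L$ canonical correlations, the encoders have nonsingular covariances, and the decoders $\mathbf p,\mathbf q$ are linear.

Define $T:\mathcal G\to\mathcal F$ and positive semidefinite operators $A$ on $\mathcal F$ and $B$ on $\mathcal G$ by
$$\langle u,Tv\rangle=\mathbb E[uv],\qquad \langle u,Au\rangle=2\lambda\|\mathbb E[\mathbf xu]\|^2,\qquad \langle v,Bv\rangle=2\lambda\|\mathbb E[\mathbf yv]\|^2.$$
By Cauchy–Schwarz, $\|A\|\le2\lambda\|\Sigma_x\|$ and $\|B\|\le2\lambda\|\Sigma_y\|$.

Whitened encoders are isometries $U:\mathbb R^L\to\mathcal F$ and $V:\mathbb R^L\to\mathcal G$. With least-squares decoders, (1) equals $\lambda(\operatorname{tr}\Sigma_x+\operatorname{tr}\Sigma_y)-\Psi/2$, where
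$$\Psi=2\|U^*TV\|_*+\operatorname{tr}(U^*AU)+\operatorname{tr}(V^*BV).$$
We regard $\Psi$ as a function of the ranges of $U$ and $V$. It is the maximum, over orthonormal bases of these ranges, of
$$F(U,V)=\operatorname{tr}(W^*MW),\qquad W=\begin{bmatrix}U\\V\end{bmatrix},\quad M=\begin{bmatrix}A&T\\T^*&B\end{bmatrix}.$$

**Optimization.** In finite dimensions, replacing $WW^*$ by a matrix variable gives the relaxation
$$\max\ \operatorname{tr}(MZ)\quad\text{s.t.}\quad Z\succeq0,\quad Z_{ii}\preceq I,\quad \operatorname{tr}Z_{ii}=L\quad(i=1,2).\tag{2}$$
Its value can be computed to $k$ bits in time polynomial in $k$ and the input size.

### 2.2 The threshold

We make two assumptions.

- **A1:** $T$ is compact, and its singular values (the canonical correlations, padded with zeros) satisfy $\rho_L-\rho_{L+1}\ge\Delta>0$.
- **A2:** $\|\Sigma_x\|\le s_x$ and $\|\Sigma_y\|\le s_y$, with the views ordered so that $s_x\ge s_y>0$.

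Compactness is automatic for a training set. Put $\lambda^*=\Delta/\sqrt{4s_x^2+s_y^2}$.

**Theorem 1.** *Assume A1 and A2, and let $0<\lambda<\lambda^*$. Then $\Psi$ has exactly one local maximizer, and it is global. In finite dimensions, (2) has the unique solution $WW^*$, where $W$ maximizes $F$.*

By continuity, the value of (2) equals $\max\Psi$ at $\lambda=\lambda^*$ as well.

**Theorem 2.** *Fix $\Delta\in(0,1)$, $s_x\ge s_y>0$ and $\lambda>\lambda^*$. Consider linear encoders and training sets satisfying A1 and A2.*

*(a) For every $L\ge1$, there is such a training set on which $\Psi$ has a non-global local maximizer.*

*(b) If $\lambda$ is rational, it is NP-hard to compute the optimum of (1) within $2^{-k}$, given such a training set with rational entries, $L$, and $k$ in unary.*

Theorem 2 is proved in Section 4 and Theorem 1 in Appendix A.

**Interpretations.** Weyl's inequality keeps the $L$th eigengap of $M$ open until $\lambda=\Delta/(2s_x)$. One might expect this to be the threshold, but the two autoencoders cooperate to lower it.

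Take $L=1$, $\rho_1=\Delta$ and $\rho_2=0$. The second autoencoder can turn its feature away from the canonical direction by an angle $\vartheta$ with $\Delta\sin\vartheta=\lambda s_y$. The first view then has only the correlation $\Delta\cos\vartheta$ available. Once this falls below $2\lambda s_x$, its feature can profitably mix in an uncorrelated direction of high variance, with either sign. Squaring and adding the two relations gives $\lambda^*$. For larger $L$ the choice of sign becomes the choice of an isometry, which is where hardness enters.

## 3 Related work

### 3.1 CCA and autoencoder objectives

Kunin et al. (2019) describe the landscapes of regularized linear autoencoders. Chapman et al. (2024) give an unconstrained CCA loss without spurious local minima. Each treats one ingredient of (1). Lyu and Fu (2020) study how reconstruction helps to identify shared components, which is a question about what the optimum represents.

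### 3.2 Trace maximization with orthogonality constraints

Maximizing $F$ is the two-set MAXBET problem of psychometrics (Van de Geer, 1984; ten Berge, 1988). Hanafi and ten Berge (2003) characterize its global optima for $L=1$. Won, Zhou and Lange (2021) give a global optimality certificate for general $L$, and the last step of Appendix A uses a certificate of their form.

The closest positive results are perturbative. Won, Zhang and Zhou (2022) prove tightness of a semidefinite relaxation, with guarantees for local solutions, in a planted model with small noise. Tang et al. (2026) prove exactness on a Stiefel, Grassmann or flag manifold when the quadratic part is small relative to the spectral gap of the linear part. Theorem 1 needs no planted model, and $F$ has no linear part. Its condition is also optimal for every ratio $s_y/s_x$.

Our proof adapts the residual bounds of Temple and Kato (Kato, 1949) to singular values. Its first half is in the spirit of the $\sin2\theta$ theorem of Davis and Kahan (1970).

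### 3.3 Hardness

Lai et al. (2025) prove that general quadratic optimization on a Stiefel manifold is NP-hard. Shu (2026) proves this for the unbalanced Procrustes problem, which we write as
$$\Pi(G,H)=\max_{O\in\mathbb R^{n\times L},\ O^\top O=I}\ \operatorname{tr}(O^\top GO)+2\operatorname{tr}(H^\top O),\qquad G=G^\top.$$
When $\dim\mathcal G=L$, maximizing $F$ is a problem of this form, so hardness somewhere in the parameter space is to be expected. Theorem 2 locates its onset, by embedding every Procrustes instance arbitrarily close to the tractable region.

## 4 Hard two-view datasets

We first build data whose optimal features contain a free isometry. A small change in one covariance then imposes any desired Procrustes objective on that isometry.

### 4.1 Construction

The vector $(2\lambda^*s_x,\lambda^*s_y)$ has length $\Delta<1$. Rational points are dense on spheres, so there is a rational unit vector $(p,q,r)$ with
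$$2\lambda^*s_x<p<2\lambda s_x,\qquad \lambda^*s_y<q<\lambda s_y,\qquad q<p.$$
Choose positive rationals $c,c'$ with $c^2+c'^2=1$ and $p/c<2\lambda s_x$. Given $(G,H)$, set
$$K=2I+\nu\begin{bmatrix}0&H^\top/(cc')\\H/(cc')&G/c'^2\end{bmatrix},$$
with rational $\nu>0$ small enough that $I\preceq K\preceq3I$. On $\mathcal F=\mathbb R^L\oplus\mathbb R^n$ and $\mathcal G=\mathbb R^L\oplus\mathbb R^L$, take
$$T=\begin{bmatrix}pI&qI\\0&0\end{bmatrix},\qquad A=\frac pc\begin{bmatrix}0&0\\0&I\end{bmatrix}+\delta K,\qquad B=cq\begin{bmatrix}I&-I\\-I&I\end{bmatrix}+\delta I.$$
There is $\delta_0>0$, independent of the instance, such that $0\prec A\prec2\lambda s_xI$ and $0\prec B\prec2\lambda s_yI$ for $0<\delta\le\delta_0$. Also $\rho_L=\sqrt{p^2+q^2}>\Delta$ and $\rho_{L+1}=0$.

To realize these operators, take $3L+n$ nonconstant rows $h_j$ of a Sylvester–Hadamard matrix of order $O(L+n)$. They are centered orthonormal functions of a uniformly chosen column. Let $\tilde{\mathbf y}=(h_1,\dots,h_{2L})$. Let $\tilde{\mathbf x}$ consist of $ph_j+qh_{L+j}+rh_{2L+j}$ for $j\le L$, followed by the remaining $n$ rows. The training set
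$$\mathbf x=(A/2\lambda)^{1/2}\tilde{\mathbf x},\qquad \mathbf y=(B/2\lambda)^{1/2}\tilde{\mathbf y}\tag{3}$$
has the required $T,A,B$, and satisfies A1 and A2.

Split $U$ and $V$ into blocks and put $E=U_1-cV_1$. Using $\|U\|_F^2=\|V\|_F^2=L$ and completing the square gives
$$F=F_0-\Big(\frac pc\|E\|_F^2-2q\langle E,V_2\rangle+pc\|V_2\|_F^2\Big)+\delta\operatorname{tr}(U^\top KU),\tag{4}$$
where $F_0=L(p/c+pc+qc+\delta)$. Since $q<p$, the expression in parentheses is at least $\gamma d^2$ for a constant $\gamma>0$, where $d^2=\|E\|_F^2+\|V_2\|_F^2$.

The points with $d=0$ are
$$U'=\begin{bmatrix}cI\\c'O\end{bmatrix}R,\qquad V'=\begin{bmatrix}I\\0\end{bmatrix}R,$$
with $R$ orthogonal and $O^\top O=I$. At these points
$$F(U',V')=F_0+2\delta L+\delta\nu\big[\operatorname{tr}(O^\top GO)+2\operatorname{tr}(H^\top O)\big].\tag{5}$$

Every $(U,V)$ is within $O(d)$ of such a point. Let $R$ and $OR$ be isometric polar factors of $V_1$ and $U_2$. Since $(1-t)^2\le1-t^2$ on $[0,1]$, we have $\|V_1-R\|_F\le d$, and hence $\|U_1-cR\|_F\le2d$. Therefore
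$$\|U_2^\top U_2-c'^2I\|_F=\|c^2I-U_1^\top U_1\|_F\le4d,$$
which gives $\|U_2-c'OR\|_F\le4d/c'$. Thus $\|U-U'\|_F\le6d/c'$, and (4) yields
$$F(U,V)\le F(U',V')-\gamma d^2+\frac{36\delta\sqrt L}{c'}\,d\le F(U',V')+C_0\delta^2L,\tag{6}$$
with $C_0=324/(\gamma c'^2)$.

### 4.2 Non-global local optima

Take $n=L$, $G=0$ and $H=I$. Choose $d_0>0$ so small that $V_1$ and $U_2$ are invertible whenever $d\le d_0$. The set
$$\mathcal N=\{(U,V):d\le d_0,\ \det V_1\det U_2<0\}$$
is nonempty and compact. On it $\det O=-1$, so $\operatorname{tr}O\le L-2$. By (5) and (6), the maximum of $F$ on $\mathcal N$ is below the global maximum by at least $4\delta\nu-C_0\delta^2L$. This is positive for small $\delta$.

On the boundary $d=d_0$, equation (4) gives $F\le F_0-\gamma d_0^2+3\delta L$, whereas $F\ge F_0$ at $d=0$. For small $\delta$ the maximum on $\mathcal N$ is therefore interior, and is a local maximum of $F$.

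At that point $U^\top TV$ is symmetric, by stationarity under rotation of $U$. It tends to $pcI$ as $\delta\to0$, because $d\to0$. It is thus positive definite, so nearby subspaces have optimally aligned bases close to $(U,V)$. The point is therefore a local maximizer of $\Psi$ with the same value. This proves Theorem 2(a). ∎

### 4.3 NP-hardness

By (5) and (6),
$$0\le\frac{\max F-F_0-2\delta L}{\delta\nu}-\Pi(G,H)\le\frac{C_0\delta L}{\nu}.$$
Given $k$, a rational $\delta$ of polynomial bit length makes the right side at most $2^{-k-1}$.

Round the square roots in (3) to polynomially many bits. Sufficiently fine rounding preserves invertibility and A2, and leaves $T$ unchanged. An error $\eta$ in each of $A,B$ changes $F$ by at most $2L\eta$. Polynomially many bits of the optimum of (1) therefore determine $\Pi(G,H)$ within $2^{-k}$. That task is NP-hard (Lemma 2 in Appendix B), which proves Theorem 2(b). ∎

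## 5 Conclusion

For DCCAE with linear decoders, three worst-case boundaries coincide: the appearance of non-global local optima, the limit of the semidefinite guarantee, and the onset of NP-hardness. Their common location depends on one canonical-correlation gap and two leading variances, and not on any dimension.

Sharpness here refers to the class defined by A1 and A2, whose extremal examples have $\rho_{L+1}=0$. A particular dataset may remain easy well beyond $\lambda^*$. We have not determined the threshold when a positive $\rho_{L+1}$ is also prescribed, and our arguments do not cover nonlinear decoders.

## Appendix A. Analysis of the landscape below the threshold

Assume A1, A2 and $0<\lambda<\lambda^*$. Set
$$a=2\lambda s_x,\qquad b=2\lambda s_y,\qquad \omega=\sqrt{a^2+b^2/4},\qquad \rho=\rho_L,\qquad \sigma=\rho-\omega.$$
Then $0\preceq A\preceq aI$, $0\preceq B\preceq bI$ and $b\le a<\omega<\Delta$. In particular $\sigma>\rho_{L+1}$, and $T$ has no singular value in $(\sigma,\rho)$. We use this gap through the following inequality.

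**Lemma 1.** *Let $m_1,m_2>0$ satisfy $m_1m_2=\rho^2\sigma^2$, and put $\kappa=\rho^2+\sigma^2+m_1+m_2$. For all $u\in\mathcal F$ and $v\in\mathcal G$,*
$$\kappa\langle u,Tv\rangle^2\le\big(\|Tv\|^2+m_1\|v\|^2\big)\big(\|T^*u\|^2+m_2\|u\|^2\big).$$

*Proof.* Every singular value $t$ of $T$ satisfies
$$(t^2+m_1)(t^2+m_2)-\kappa t^2=(t^2-\rho^2)(t^2-\sigma^2)\ge0.$$
Expand $\langle u,Tv\rangle$ in singular vectors and apply Cauchy–Schwarz. ∎

*Proof of Theorem 1.* A global maximizer exists. Indeed, $M$ is compact, so $F$ attains its maximum on the weakly compact set of pairs of contractions. It is convex in each argument separately, and each contraction is a convex combination of isometries. The maximum is therefore attained at isometries.

Now take any local maximizer of $\Psi$, and choose bases so that $S=U^*TV\succeq0$. Since $F\le\Psi$ with equality at this point, $(U,V)$ is a local maximizer of $F$. Stationarity gives
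$$AU+TV=U\Lambda_1,\qquad BV+T^*U=V\Lambda_2,\tag{7}$$
where $\Lambda_1=S+U^*AU$ and $\Lambda_2=S+V^*BV$. Write $P=UU^*$ and $Q=VV^*$. Then
$$P^\perp TV=-P^\perp AU,\qquad Q^\perp T^*U=-Q^\perp BV.\tag{8}$$
These operators have norms at most $a/2$ and $b/2$, because $P^\perp AU=P^\perp(A-\frac a2I)U$ and similarly for $B$.

We bound $S$, then the multipliers $\Lambda_i$, and finally construct a certificate.

**Bounding $S$.** Let $\mu=(\rho+\sigma)/2$. Consider a unit singular pair $(u,v)$, with singular value $t$, of either diagonal block of $T$. These blocks are $PTQ$ and $P^\perp TQ^\perp$, each acting between the corresponding subspaces. Put
$$\alpha=\langle u,Au\rangle,\qquad \alpha'=\langle v,Bv\rangle,\qquad e=(\alpha+\alpha')/2.$$
By (8), the residuals $Tv-tu$ and $T^*u-tv$ have norms $\|P^\perp Au\|,\|Q^\perp Bv\|$ for the first block, and $\|QBv\|,\|PAu\|$ for the second. In both cases their squared norms sum to at most
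$$\|Au\|^2-\alpha^2+\|Bv\|^2-\alpha'^2\le\alpha(a-\alpha)+\alpha'(b-\alpha').$$
Lemma 1 with $m_1=m_2=\rho\sigma$, followed by the arithmetic–geometric mean inequality, gives
$$(t-\mu)^2\ge\frac{\omega^2}4-\frac{\alpha(a-\alpha)+\alpha'(b-\alpha')}2.\tag{9}$$
The last fraction is at most $e(a-e)$, by $b\le a$ and concavity. Since $\omega>a$, it follows that $|t-\mu|>|e-a/2|$. Hence $t+e-(\mu+a/2)$ has the same nonzero sign as $t-\mu$.

Suppose $S$ has an eigenvalue $t<\mu$, with pair $(u,v)$. Deleting the off-diagonal blocks changes $T$ by at most $a/2$ in norm. By Weyl's inequality, the diagonal blocks together have $L$ singular values that are at least $\rho-a/2>\mu$. The second block must then have a pair $(\tilde u,\tilde v)$ with $\tilde t>\mu$, so $\tilde t+\tilde e>t+e$.

Rotate $u$ toward $\tilde u$ and $v$ toward $\tilde v$ by the same angle $\vartheta$. The cross terms vanish by (7), and $F$ increases by $2\sin^2\vartheta\,(\tilde t+\tilde e-t-e)$. This contradicts local maximality.

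Every eigenvalue $t$ of $S$ therefore exceeds $\mu$. Inequality (9) also gives
$$(t-\mu)^2\ge\frac{\omega^2}4-\frac{a^2+b^2}8=\frac{a^2}8-\frac{b^2}{16}\ge\frac{a^2}{16}.$$
Consequently
$$S':=S-\sigma I\succeq\Big(\frac\omega2+\frac a4\Big)I.\tag{10}$$

**Bounding the multipliers.** We claim that
$$\Lambda_1\succeq(\sigma+a)I,\qquad \Lambda_2\succeq(\sigma+b)I.\tag{11}$$
It suffices to prove that $\Lambda_1\succeq(\sigma+h)I$ whenever $h,\beta>0$ satisfy
$$h^2+\beta^2=\omega^2,\quad \beta\le\frac\omega2,\quad 0\preceq A\preceq hI,\quad \|Q^\perp T^*U\|\le\beta,\quad S'\succeq\Big(\frac\omega2+\frac h4\Big)I.$$
Taking $(h,\beta)=(a,b/2)$ then gives the first inequality in (11). For the second, exchange the views and take $\beta=a/2$ and $h=\sqrt{3a^2+b^2}/2\in[b,a]$.

Rescale all operators and parameters so that $h=1$. Then $\beta^2\le1/3$ and $1\le\omega\le2/\sqrt3<7/6$. The spectrum of $S'$ lies in $[z_0,\infty)$, where $z_0=\omega/2+1/4\in[3/4,1)$. Put $A_1=U^*AU$. By (8),
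$$X:=(P^\perp TV)^*(P^\perp TV)=U^*A^2U-A_1^2\preceq A_1-A_1^2.\tag{12}$$

Apply Lemma 1 with $m_1=\rho\sigma/2$ and $m_2=2\rho\sigma$ to
$$v=Vw,\qquad u=U\big(S^2+(\beta^2+m_2)I\big)^{-1}Sw,\qquad w\in\mathbb R^L.$$
Since $V^*T^*TV=S^2+X$ and $U^*TT^*U\preceq S^2+\beta^2I$, we obtain $X\succeq\varphi(S)$, where
$$\varphi(t)=\frac{\kappa t^2}{t^2+\beta^2+m_2}-t^2-m_1=\frac{(t^2-\sigma^2)(\rho^2-t^2)-\beta^2(t^2+m_1)}{t^2+\beta^2+m_2}.$$
Write $t=\sigma+z$ and define
$$N(z)=(z+2\sigma)(z+1+2\sigma),\qquad D(z)=(z+\sigma)^2+\beta^2+2\sigma(\sigma+\omega).$$
The denominator of $\varphi$ is $D$. Using $\beta^2=\omega^2-1$, its numerator is
$$z(1-z)N+\beta^2\sigma\left[\Big(\frac{2z^2}{\omega+1}-\frac\omega2\Big)+\sigma\Big(\frac{4z}{\omega+1}-\frac32\Big)\right].$$
Both parenthesized terms are nonnegative for $z\ge z_0$. With $\ell=N/D$ and $\psi(z)=z(1-z)\ell(z)$, inequality (12) now gives
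$$\psi(S')\preceq A_1-A_1^2.\tag{13}$$

The matrices $S'$ and $A_1$ need not commute, so we pass from (13) to (11) through an operator monotone function. To choose it, note that on $[z_0,4/3)$,
$$3N-4D=z(3-z)-4\beta^2+\sigma(4z+6-8\omega)\ge\tfrac{27}{16}-\tfrac43+\sigma(7-6\omega)>0.$$
Thus $\ell\ge4/3$ there. On the same interval,
$$\frac{\ell'}{\ell}=\frac{N'-\ell D'}N\le\frac{1-\frac23z+\frac43\sigma}{N}\le\frac{\frac12+\frac43\sigma}{\frac{21}{16}+5\sigma}\le\frac8{21}\le\frac{6z-4}{z(4-3z)}.$$
It follows that $z(4-3z)\ell(z)$ is nonincreasing on $[z_0,4/3)$. It equals $\theta:=\ell(1)\ge4/3$ at $z=1$, and is nonpositive for $z\ge4/3$. Multiplying by $1-z$ yields
$$(4-3z)\psi(z)\ge\theta(1-z)\qquad\text{for all }z\ge z_0.\tag{14}$$

Let
$$\chi(s)=\frac{s}{\theta-3s}=-\frac13+\frac{\theta/3}{\theta-3s}.$$
This function is operator monotone on $s<\theta/3$, since inversion reverses the order of positive definite matrices. Both sides of (13) are at most $\frac14I$, so their spectra lie in its domain.

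Inequality (14) says that $\chi(\psi(z))\ge1-z$ on the spectrum of $S'$. Also $\chi(s-s^2)\le s$ on $[0,1]$, because $(1-s)(1+3s)\le4/3\le\theta$. Hence
$$I-S'\preceq\chi(\psi(S'))\preceq\chi(A_1-A_1^2)\preceq A_1.$$
This is $\Lambda_1\succeq(\sigma+1)I$, which proves (11).

**Certifying optimality.** Return to the original scale. By (11), $\Gamma_1=\Lambda_1-(\sigma+a)I$ and $\Gamma_2=\Lambda_2-(\sigma+b)I$ are positive semidefinite. Therefore
$$C:=\begin{bmatrix}(\sigma+a)I+U\Gamma_1U^*&0\\0&(\sigma+b)I+V\Gamma_2V^*\end{bmatrix}-M\ \succeq\ \begin{bmatrix}\sigma I&-T\\-T^*&\sigma I\end{bmatrix}.$$
Let $\mathcal H_0$ consist of the pairs $(u,v)$ with $u$ orthogonal to the first $L$ left singular vectors of $T$. It has codimension $L$, and $C$ is positive definite on it because $\sigma>\rho_{L+1}$.

By (7), $CW=0$. The $L$-dimensional range of $W$ thus meets $\mathcal H_0$ trivially and complements it. It follows that $C\succeq0$, with kernel exactly the range of $W$.

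For any finite-rank $Z$ satisfying the constraints of (2),
$$0\le\operatorname{tr}(CZ)\le\operatorname{tr}\Lambda_1+\operatorname{tr}\Lambda_2-\operatorname{tr}(MZ)=F(U,V)-\operatorname{tr}(MZ).$$
If $\operatorname{tr}(MZ)=F(U,V)$, then $Z=WRW^*$ for some $R$ with $0\preceq R\preceq I$ and $\operatorname{tr}R=L$. This forces $R=I$. Every competing pair of isometries supplies a feasible $Z$, so our local maximizer is the unique global one, and $WW^*$ is the unique solution of (2). ∎

## Appendix B. Procrustes hardness with bounded precision

NP-hardness of the unbalanced Procrustes problem is due to Shu (2026). Section 4.3 needs a gap of polynomial bit length, so we include a proof in that form.

**Lemma 2.** *Given rational $G,H$ and $k$ in unary, computing $\Pi(G,H)$ within $2^{-k}$ is NP-hard.*

*Proof.* We reduce from Max-Cut. Let $J$ be the adjacency matrix of a graph with $L$ vertices and $m$ edges. Take $n=L+1$ and $H=\begin{bmatrix}0\\D\end{bmatrix}$, with $D=\operatorname{diag}(1,\dots,L)$.

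Let $\hat z=(z_0,z)$ be a unit normal to the range of $O$, and put $w_j=z_j^2$ for $1\le j\le L$. Optimizing the basis of this range gives the value $\operatorname{tr}G-\hat z^\top G\hat z+\phi(w)$, where
$$\phi(w)=2\operatorname{tr}(D^2-Dzz^\top D)^{1/2}=2\operatorname{tr}D+\frac2\pi\int_0^\infty\log\Big(1-\sum_jk_j(t)w_j\Big)dt$$
and $k_j(t)=j^2/(t^2+j^2)$. The second equality follows from $\sqrt s=\frac1\pi\int_0^\infty\log(1+s/t^2)\,dt$ and the matrix determinant lemma.

Let $\bar w=\frac1{2L}\mathbf 1$ and $\alpha=-\nabla\phi(\bar w)$. Since $\log''\le-1$ on $(0,1]$,
$$\phi(w)\le\phi(\bar w)-\alpha^\top(w-\bar w)-(w-\bar w)^\top\Omega(w-\bar w),\qquad \Omega_{ij}=\frac1\pi\int_0^\infty k_ik_j\,dt=\frac{ij}{2(i+j)}.$$
The $k_j$ are linearly independent, so $\Omega\succeq\gamma I$ for the positive rational $\gamma=\det\Omega/(\operatorname{tr}\Omega)^{L-1}$. This number has polynomial bit length.

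Take $G=0\oplus(\varepsilon J-\operatorname{diag}\alpha)$ with $\varepsilon=\gamma/(4L^4)$. Put $c_0=\operatorname{tr}G+\alpha^\top\bar w+\phi(\bar w)$ and $d=\|w-\bar w\|$. The value at $\hat z$ is at most $c_0-\gamma d^2-\varepsilon z^\top Jz$, with equality when $d=0$.

For a sign vector $\xi$ of $z$ we have $\|z-\xi/\sqrt{2L}\|\le\sqrt{2L}\,d$. Hence $|z^\top Jz-\xi^\top J\xi/(2L)|\le(2L)^{3/2}d$. Maximizing over $d$ and $\xi$ gives
$$0\le\Pi(G,H)-c_0-\frac{\varepsilon}{2L}\big(4\operatorname{maxcut}-2m\big)\le\frac{2\varepsilon^2L^3}{\gamma}=\frac\varepsilon{2L}.$$
Thus $\Pi-c_0$, known within $\varepsilon/(2L)$, determines the maximum cut.

Finally, let $Y=D(I-\frac1{2L}\mathbf 1\mathbf 1^\top)D\succeq\frac12I$. Then $\phi(\bar w)=2\operatorname{tr}Y^{1/2}$ and $\alpha=DY^{-1/2}D\mathbf 1$. Both can be computed to polynomially many bits in polynomial time, which suffices for rounding $G$ and $c_0$. ∎
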